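\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\dg}{\operatorname{dg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hA}{\hat A}
\newcommand{\hB}{\hat B}

\title{Zero Point of the Normalization Factor in Variational Bayesian Sparse Matrix Factorization:\\ Stability Threshold and Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyse the variational Bayes iteration of Kawasumi and Takeda for sparse matrix factorization, which was observed to work best near the zero point of a normalization factor $Z_B$. The $L\times M$ matrix is fully observed, its factors are Gaussian and Bernoulli--Gaussian, and its size grows at fixed aspect ratio, rank and noise level. The prior parameter is proportional to $M$ and lies below an explicit threshold, which is infinite for $M\ge L$. The dynamics is then controlled by one explicit number $\mu$. For $\mu<4$, from a start near the true orientation on the positive side of the zero point, the iteration drives $Z_B$ to order $1/M$ and reconstructs the sparse factor with relative squared error $O(1/M)$. After a transient, the rescaled $Z_B$ follows the map $y\mapsto y-\mu+\mu/y$ up to a vanishing error per step. The iteration has a fixed point near the true factors, which is stable for $\mu<2$ and unstable for $2<\mu<4$. It has chaotic orbits for $25/9<\mu<4$, and orbits that cross the zero point for $\mu>4$.
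\end{abstract}

\section{Introduction}

{\it Sparse matrix factorization} (sparse MF) asks for a dense and a sparse matrix whose product explains an observed matrix. It underlies dictionary learning and sparse principal component analysis.

The variational Bayes (VB) method is a standard approach to MF. For Gaussian priors its global solution is known analytically \cite{NS,NSBT}. For a Laplace prior of scale $k$, Kawasumi and Takeda \cite{KT1} obtained a closed iteration by expanding the prior to first order in $1/k$. The truncated prior has a normalization factor $Z_B$ that can vanish, and they found that reconstruction is best near its zero point. Later they built a tuning rule on this observation, and reported an instability of $Z_B$ at the late stage of the iteration \cite{KT2}. These findings are numerical, and both works leave the convergence condition open.

The observation is puzzling, because the expansion presumes $Z_B\approx1$ and the updates divide by $Z_B$. In this article we treat $Z_B$ as a dynamical variable and ask: {\it how does it move when it is close to zero?}

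We answer this for large, fully observed matrices of fixed rank. Near the zero point $Z_B$ moves much faster than the factors, and obeys a one-dimensional rational map. For the random model of \cite{KT1} and starts near the true orientation, this gives an explicit parameter range in which the iteration approaches the zero point by itself and reconstructs the sparse matrix. Inside this range there is a sharp stability threshold. Beyond it we prove the existence of oscillating and chaotic orbits, along which the reconstruction remains accurate.

The plan is as follows. Section 2 defines the model, and section 3 recalls the iteration. Section 4 describes the large-size limit. The reduction to one dimension is stated in section 5, and its consequences in section 6. Section 7 contains a summary and the remaining problems. All proofs are in the appendix.

\section{Model}

Indices run over $m\in\{1,\dots,M\}$ and $h,i,j\in\{1,\dots,H\}$. We write $\dg$ for the diagonal part of a matrix and $e_h$ for the unit vectors of $\mathbb R^H$. The observed matrix is
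\begin{equation}\label{model}
V=A_*B_*+E,\qquad A_*\in\mathbb R^{L\times H},\quad B_*\in\mathbb R^{H\times M}.
\end{equation}
All elements of $A_*,B_*,E$ are independent. Those of $A_*$ are $\mathcal N(0,1)$ and those of $E$ are $\mathcal N(0,\sigma^2)$. An element of $B_*$ is zero with probability $p\in(0,1)$ and $\mathcal N(0,1)$ otherwise. Its variance and mean modulus are
\[
\rho=1-p,\qquad \kappa=\rho\sqrt{2/\pi}.
\]
Inference uses the true $H$ and $\sigma$, a standard Gaussian prior for the dense factor, and the Laplace prior $\prod e^{-|b_{hm}|/k}$ truncated to $1-\sum|b_{hm}|/k$.

\section{Variational Bayes Iteration}

Let $\operatorname{erf}(z)=(2/\sqrt\pi)\int_0^ze^{-t^2}dt$, which is the function produced by the integrals in \cite{KT1}, and put
\[
\psi(z)=\sqrt{2/\pi}\,e^{-z^2/2}+z\operatorname{erf}(z/\sqrt2).
\]
Then $|\psi'|\le1$, $0<\psi''=\psi-z\psi'\le1$ and $0\le\psi-|z|\le1$. The functions $z\psi''$, $\psi'''$ and $z\psi'''$ are bounded.

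A {\it state} is a pair $(A,D)$. Here $A$ is the mean of the dense factor, and the diagonal $H\times H$ matrix $D$ holds its variances summed over the rows. In matrix form, the equations of \cite[section 5.1]{KT1} are
\begin{gather}
S=A^TA+D,\qquad \Gamma=\sigma^2S^{-1},\qquad U=S^{-1}A^TV,\label{it1}\\
s_h=\Gamma_{hh}^{1/2},\qquad z_{hm}=U_{hm}/s_h,\qquad G_{hm}=\psi'(z_{hm}),\\
N=\sum_{h,m}s_h\psi(z_{hm}),\qquad Z_B=1-N/k,\qquad x=kZ_B,\qquad\lambda=1/x,\\
B=U-\lambda\Gamma G,\\
\Lambda_{hh}=\sigma^2+M\Gamma_{hh}-\lambda\sum_{j,m}\frac{\Gamma_{hj}^2}{s_j}\psi''(z_{jm})-\lambda^2\sum_m(\Gamma G)_{hm}^2,\label{itL}\\
T=BB^T+\Lambda,\qquad A^+=VB^TT^{-1},\qquad D^+=L\sigma^2\dg(T^{-1}).\label{it2}
\end{gather}
The matrix $\Lambda$ is diagonal, $B$ is the estimate of the sparse factor, and the superscript $+$ marks the next step. We update the two factors alternately. Simultaneous updating consists of two interleaved runs of this iteration.

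\section{Large-Size Limit}

We let $M\to\infty$ with $H$, $\sigma>0$, $p$ and $L/M$ fixed, and put $\eta=M^{-1/2}$. For matrices $O(\cdot)$ refers to the operator norm, which is equivalent to the Frobenius norm when there are $H$ rows or columns. Positive constants $c,C$, and those implicit in $O$ and $\asymp$, depend neither on $M$ nor on the time $t$.

Statements on the model (\ref{model}) have the following meaning. For every $\varepsilon>0$ they hold with probability at least $1-\varepsilon$ once $M$ is large, with constants that may depend on $\varepsilon$.

\begin{enumerate}
\item[(i)] {\it Decomposition of the data.} We write
\begin{equation}\label{data}
V=XY+V_\perp,\qquad X^TV_\perp=0,\qquad V_\perp Y^T=0,\qquad V_\perp=O(\eta^{-1}),
\end{equation}
where $X\in\mathbb R^{L\times H}$ and $Y\in\mathbb R^{H\times M}$ have singular values $\asymp\eta^{-1}$. In the model (\ref{model}), $X$ is the projection of $A_*$ on the leading $H$ left singular vectors of $V$ (see \ref{a:random}).

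\item[(ii)] {\it Regular states.} Write $A=XQ^{-1}+A_\perp$ with $X^TA_\perp=0$, and define
\[
\hA=XQ^{-1},\quad \hB=QY,\quad P=\hA^T\hA,\quad R=\hB\hB^T,\quad D_0=L\sigma^2\dg(R^{-1}).
\]
The $H\times H$ matrix $Q$ describes the scale and orientation of the factors. Given any fixed $C_0$, we call a state {\it regular} if
\[
\|Q\|,\ \|Q^{-1}\|,\ |\lambda|\le C_0,\qquad \|A_\perp\|,\ \|D-D_0\|\le C_0\eta .
\]
To {\it start at $Q$} means to take $(A,D)=(\hA,D_0)$.

\item[(iii)] {\it Scaling of $k$.} Unless stated otherwise, $k=HM\kappa q_*$ with $q_*>0$ fixed. We put
\begin{equation}\label{mu}
\Omega(q)=M-L+\frac{L}{q^2},\qquad \Omega=\Omega(q_*),\qquad
\mu=\frac{H\sigma^2\Omega^2}{\rho LM},\qquad y=H\Omega Z_B .
\end{equation}
The number $\mu$ does not depend on $M$. We have $\Omega>0$ exactly when $k<k_0$, where
\[
k_0=HM\kappa\sqrt{L/(L-M)}\quad(M<L),\qquad k_0=\infty\quad(M\ge L).
\]
\end{enumerate}

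\section{Result of the Analysis}

\subsection{Final expression of the dynamics}

For a regular state define
\begin{gather*}
K=G\hB^T,\qquad W=P+MP\dg(P^{-1})-L\dg(R^{-1})R,\\
\langle F_1,F_2\rangle=\sigma^2\tr(P^{-1}F_1R^{-1}F_2^T),\qquad a=\langle W,K\rangle,\qquad b=\langle K,K\rangle .
\end{gather*}
Both $a$ and $b$ are $O(1)$. The next theorem needs neither randomness nor sparsity.

\begin{theorem}\label{t:step}
Let $V$ satisfy (\ref{data}), and let $k>0$ be arbitrary.
\begin{enumerate}
\item[(a)] From a regular state,
\begin{gather}
x^+=x-a+\frac bx+O(\eta),\label{xmap}\\
Q^+=(I+\Delta)Q+O(\eta^3),\qquad \Delta=\sigma^2P^{-1}(W-\lambda K)R^{-1}=O(\eta^2).\label{Qmap}
\end{gather}
Moreover $A_\perp^+$ and $D^+-D_0^+$ are $O(\eta^2)$, while $a^+-a$ and $b^+-b$ are $O(\eta)$.
\item[(b)] At a regular fixed point with $\langle W,W\rangle\ge c$, every eigenvalue of the Jacobian of (\ref{it1})--(\ref{it2}) is within $O(\eta)$ of $0$, $1$ or $1-\langle W,W\rangle$. At least one is within $O(\eta)$ of $1-\langle W,W\rangle$.
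\end{enumerate}
\end{theorem}

Near the true factors, once the orientation has relaxed, we shall find that (\ref{xmap}) takes the form $y^+=f_\mu(y)+O(\eta)$ with
\begin{equation}
f_\mu(y)=y-\mu+\frac{\mu}{y}.
\end{equation}
This is gradient descent with step $\mu$ on $y-\ln y$. The truncated prior thus acts as a logarithmic barrier for the constraint $N<k$, where $N$ is a smoothed $\ell_1$ norm of the sparse factor.

\subsection{Relation with the past work}

The family $f_\mu$ is classical. Up to scaling it consists of the quadratic rational maps $z+1/z+\mathrm{const}$ \cite{Mil}, and $f_4$ is a factor of Boole's transformation \cite{AW}. Cycles are known for parallel mean field updates in a two-spin Ising model \cite{PPB}. Chaos is known for gradient descent with large steps in factorization problems \cite{LM}, and for affine scaling methods in linear programming \cite{BFGR}. The present iteration has no step size to choose. Our contribution is to derive the map from the full iteration, with an error bound uniform in time, and to identify its parameter. We also use the linear growth of the $\ell_1$ norm around a sparse factor, an idea from the theory of local identifiability \cite{GS,WY}.

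The tuning rule of \cite{KT2} replaces $k$ by $(1-\epsilon)k+\epsilon N$ before $Z_B$ is evaluated. If we insert it in (\ref{it1})--(\ref{it2}), then (\ref{xmap}) becomes
\[
x^+=(1-\epsilon)(x-a+b/x)+O(\eta),\qquad k^+=k-\frac{\epsilon}{1-\epsilon}\,x^+ .
\]
Hence $k$ decreases as long as $Z_B>0$, which raises $\mu$ when $k<k_0$. For $a>0$ the minimum of $x-a+b/x$ over $x>0$ reaches zero only at $a^2/b=4$. This suggests that the instability seen in \cite{KT2} is a passage through the bifurcations described below. We do not prove this interpretation of those runs.

\section{Behaviour of the Iteration}

In this section $V$ follows the model (\ref{model}), and $k$ is constant in time.

\subsection{Result 1: approach to the zero point and reconstruction}

\begin{theorem}\label{t:rec}
Let $k<k_0$ and $\mu<4$. Fix $q_0\in(0,q_*]$ and $y_{\min}>0$. There are a constant $\delta>0$ and a time $t_0=O(M\ln M)$ such that every orbit started at $Q$ with $\|Q-q_0I\|\le\delta$ and $y_0\ge y_{\min}$ has $Z_B>0$ at all times. For all $t\ge t_0$ it satisfies
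\begin{equation}\label{rec}
c\le y_t\le C,\qquad y_{t+1}=f_\mu(y_t)+O(\eta),\qquad
\frac{\|B_t/q_*-B_*\|_{\rm F}^2}{\|B_*\|_{\rm F}^2}=O(1/M).
\end{equation}
\end{theorem}

The initial $Z_B$ may be close to $1$, and the initial error of orientation may be a small constant. The final error has the same order as that of least squares with $A_*$ known. Thus $Z_B$ falls to order $1/M$ on a whole interval of $k$.

\subsection{Result 2: stability threshold}

\begin{theorem}\label{t:fix}
\begin{enumerate}
\item[(a)] Let $k<k_0$ and $\mu<4$. The iteration has a regular fixed point that satisfies the error bound in (\ref{rec}) and
\[
Z_B=\frac{1+O(\eta)}{H(M-L+L/q_*^2)} .
\]
It is linearly stable if $\mu<2$ and linearly unstable if $\mu>2$. If $\mu<2$, all orbits of theorem \ref{t:rec} satisfy $\limsup_t|y_t-1|=O(\eta)$.
\item[(b)] Put
\[
\mu_\infty=\frac{H\sigma^2\max(M-L,0)^2}{(1-p)LM}.
\]
If $\mu_\infty>2$, then for every $k>0$ every regular fixed point, of any orientation, is linearly unstable.
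\end{enumerate}
\end{theorem}

The infimum of $\mu$ over $k<k_0$ is $\mu_\infty$. So some $k$ gives a stable regular fixed point if $\mu_\infty<2$, and none does if $\mu_\infty>2$. In particular, adding columns to the data can destroy stability.

As an illustration we insert the parameters of \cite{KT1} in these asymptotic formulas: $(L,M,H,\sigma^2)=(50,100,5,0.1)$, $p=0.5$ and $k=4000$. We obtain $\mu\approx0.5$ and $Z_B\approx0.004$. With $M=200$ we would have $\mu_\infty=2.25$.

\subsection{Result 3: oscillation, chaos and crossing}

In \ref{a:map} we construct a matrix $Q^\circ=I+O(\eta)$. For starts at $qQ^\circ$, the value $y_0$ is an affine function of the scalar $q$, and we label these starts by $y_0$.

\begin{theorem}\label{t:chaos}
Let $k<k_0$, and consider these starts.
\begin{enumerate}
\item[(a)] Let $2<\mu<5/2$ and $u_\pm=(\mu\pm\sqrt{\mu^2-2\mu})/2$. If $y_0$ is in a small fixed neighbourhood of $u_+$, then $y_{2t}=u_++O(\eta)$ and $y_{2t+1}=u_-+O(\eta)$ for all large $t$.
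\item[(b)] Let $25/9<\mu<4$. There are disjoint compact intervals $I_0,I_1\subset(0,\infty)$, depending only on $\mu$, with the following property. For every infinite binary sequence $(i_t)$ there is a start with $y_{2t}\in I_{i_t}$ for all $t\ge0$.
\item[(c)] Let $\mu>4$. For Lebesgue almost every $y_0>0$ there is a time, independent of $M$, at which $Z_B<0$, provided that $M$ is large enough in terms of $y_0$.
\end{enumerate}
The orbits in (a) and (b) satisfy (\ref{rec}) at all times.
\end{theorem}

Parts (a) and (b) hold for infinite time at a finite, large size.

\subsection{Result 4: the region $k>k_0$}

\begin{theorem}\label{t:free}
Let $M<L$, $k>k_0$ and $q_f=\sqrt{L/(L-M)}$. Start at $Q_0$, where $Q_0/q_f$ is an orthogonal matrix in a small fixed neighbourhood of $I$. Then $Z_B\ge c$ and $Q_t=Q_0+O(tM^{-3/2})$ for $t\le cM^{3/2}$.
\end{theorem}

Here the zero point is not approached, and a wrong rotation is not corrected, on the time scale of theorem \ref{t:rec}.

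\section{Summary and Discussion}

We reduced the motion of $Z_B$ near its zero point to a rational map. For $k<k_0$ and $\mu<4$, and near the true orientation, the scale of the sparse factor grows until the truncated prior stops it. Only then is the effective penalty $\lambda$ of order one, which is strong enough to correct the orientation. This accounts for the link between small $Z_B$ and good reconstruction. The fixed point loses stability at $\mu=2$, and the barrier can be crossed for $\mu>4$.

Several problems remain. Our reconstruction result is local in the orientation and does not cover random starts. For $\mu<2$ the fixed point attracts a neighbourhood, but for the other orbits of theorem \ref{t:rec} we control $y_t$ only up to $O(\eta)$. Theorem \ref{t:chaos}(b) does not assert that chaotic starts have positive measure. Finally, matrix completion and growing rank need a different one-step estimate.

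\appendix
\section{Details of the analysis}

\subsection{Evaluation of one step}

We prove theorem \ref{t:step}(a). The eigenvalues of $P$ and $R$ are $\asymp M$, and $D=O(1)$. Hence $S=P+D+O(\eta^2)$, $\Gamma=\sigma^2P^{-1}+O(\eta^4)$ and $s_h\asymp\eta$. From $A^TV=P\hB+A_\perp^TV_\perp$ one has
\begin{equation}\label{U}
U=S^{-1}P\hB+S^{-1}A_\perp^TV_\perp=(I-P^{-1}D_0)\hB+O(\eta^2).
\end{equation}
This does not involve $\lambda$. Since $G=O(\eta^{-1})$, one can write $B=J\hB+B_\perp$ with $B_\perp\hB^T=0$, $B_\perp=O(\eta)$ and
\[
J=S^{-1}P-\lambda\Gamma KR^{-1}=I-P^{-1}D_0-\lambda\sigma^2P^{-1}KR^{-1}+O(\eta^3).
\]
The last two terms of (\ref{itL}) are $O(\eta)$ and $O(\eta^2)$, so
\[
\Lambda=\sigma^2(I+M\dg(P^{-1}))+O(\eta),\qquad T=JRJ^T+\Lambda+O(\eta^2).
\]
Now $A^+=\hA RJ^TT^{-1}+V_\perp B_\perp^TT^{-1}$. The second term is $A_\perp^+=O(\eta^2)$. The first gives
\[
Q^+=TJ^{-T}R^{-1}Q=(J+\Lambda R^{-1})Q+O(\eta^4),
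\]
which is (\ref{Qmap}). Both $T$ and $R^+$ equal $R+O(1)$, so $D^+-D_0^+=O(\eta^2)$.

Applying (\ref{U}) to both states, one finds
\[
U^+-U=\Delta\hB+O(\eta^2)=O(\eta),\qquad s_h^+-s_h=O(\eta^3).
\]
The function $s\psi(u/s)$ has partial derivatives $\psi'$ in $u$ and $\psi''$ in $s$. Its second derivative in $u$ is at most $1/s$. Taylor's formula therefore gives
\[
N^+-N=\tr\{G^T(U^+-U)\}+O(\eta^{-1}\eta^2)+O(M\eta^3)=\tr(\Delta K^T)+O(\eta).
\]
Since $\tr(\Delta K^T)=a-\lambda b$, this is (\ref{xmap}). Finally $G^+-G=O(1)$, because $\psi''$ and $z\psi''$ are bounded. Thus $K^+-K=O(M\eta)$, and $a,b$ change by $O(\eta)$.

\subsection{Evaluation of the Jacobian}

We prove theorem \ref{t:step}(b). At a fixed point (\ref{Qmap}) gives $\Delta=O(\eta^3)$, so
\begin{equation}\label{WK}
\lambda K=W+O(M\eta),\qquad \lambda^2b=\langle W,W\rangle+O(\eta).
\end{equation}
A dot denotes the derivative along a tangent vector $(\dot A,\dot D)$. We use the norm $\eta^{-1}\|\dot A\|+\|\dot D\|$ and take a unit vector. Put $\zeta=P^{-1}(\hA^T\dot A+\dot D)=O(\eta^2)$. Differentiation gives
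\begin{align}
\dot U&=S^{-1}\{\dot A^T(V-AU)-(A^T\dot A+\dot D)U\},\label{dU}\\
\dot A^+&=\{(V-AB)\dot B^T-A\dot BB^T-A\dot\Lambda\}T^{-1}.\notag
\end{align}
The residuals $V-AU$ and $V-AB$ equal $V_\perp+O(1)$. One obtains in turn
\begin{gather*}
\dot\Gamma=O(\eta^4),\quad \dot s_h=O(\eta^3),\quad \dot U=-\zeta\hB+O(\eta^2),\quad \dot G=O(1),\\
\dot\lambda=\lambda^2\dot N=-\lambda^2\tr(\zeta K^T)+O(\eta),\quad
\dot B=-\zeta\hB-\dot\lambda\Gamma G+O(\eta^2).
\end{gather*}
Also $\sum_m|\psi'''(z_{hm})\dot z_{hm}|=O(\eta^{-1})$, so $\dot\Lambda=O(\eta)$ and $\dot T=O(1)$. Hence
\begin{equation}\label{jac}
\dot A^+=\hA\zeta-\lambda^2\sigma^2\tr(\zeta K^T)\hA P^{-1}KR^{-1}+O(\eta^2),\qquad \dot D^+=O(\eta^2).
\end{equation}

Thus the Jacobian is $\Pi-\mathcal R+O(\eta)$, where the bounded operators $\Pi$ and $\mathcal R$ correspond to the two main terms. They satisfy
\[
\Pi^2=\Pi,\qquad \Pi\mathcal R=\mathcal R\Pi=\mathcal R,\qquad \mathcal R^2=\lambda^2b\,\mathcal R\ne0 .
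\]
So $\Pi-\mathcal R$ acts as $0$, $1$ and $1-\lambda^2b$ on the ranges of the bounded complementary projections $I-\Pi$, $\Pi-\mathcal R/(\lambda^2b)$ and $\mathcal R/(\lambda^2b)$. Its resolvent is bounded by $C$ over the distance to these three numbers. An $O(\eta)$ perturbation therefore keeps the spectrum in discs of radius $O(\eta)$ around them. By continuity, each component of the union of the discs keeps its number of eigenvalues. With (\ref{WK}) this proves the claim.

\subsection{Estimates for the random model}\label{a:random}

Let $\ell(v)=\mathbb E|v^T\beta|$, where $\beta$ is a column of $B_*$. With probability at least $1-\varepsilon$,
\begin{gather}
E=O(\eta^{-1}),\qquad A_*^TA_*=L(I+O(\eta)),\qquad B_*B_*^T=\rho M(I+O(\eta)),\label{ev1}\\
\|v^TB_*\|_1=M\{\ell(v)+O(\eta|v|)\}\quad\text{for all }v\in\mathbb R^H.\label{ev2}
\end{gather}
Indeed, (\ref{ev1}) follows from $\mathbb E\|E\|\le\sigma(\sqrt L+\sqrt M)$ and the inequalities of Markov and Chebyshev. For (\ref{ev2}), symmetrization and contraction \cite{LT} bound the expected supremum over $|v|\le1$ of the deviation by $4\sqrt{HM}$. By the law of large numbers we may also assume:
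\begin{itemize}
\item[($*$)] for each $i$, at least $cM$ columns of $B_*$ are multiples of $e_i$ of length at least $1$.
\end{itemize}
Everything below is deterministic on this event.

Let $\Pi_1$ project on the leading $H$ left singular vectors of $V$. Then $\|(I-\Pi_1)V\|\le\|E\|$, so $\|(I-\Pi_1)A_*B_*\|\le2\|E\|$. Hence $X=\Pi_1A_*=A_*+O(1)$. Put
\[
Y=(X^TX)^{-1}X^TV=B_*+(X^TX)^{-1}X^TE=B_*+O(1).
\]
Then $XY=\Pi_1V$, which gives (\ref{data}). The estimates (\ref{ev1}) and (\ref{ev2}) hold for $X,Y$ as well.

For $v\perp e_h$ and $s_0=\sigma/\sqrt L$ define
\[
\phi_h(v)=\frac1M\sum_m s_0\,\psi\bigl(((e_h+v)^TY)_m/s_0\bigr).
\]
This function is convex, with gradient $O(1)$ and Hessian $O(\eta^{-1})$ everywhere. For $|v|\le1$ it equals $\ell(e_h+v)+O(\eta)$. Condition on whether $\beta_h$ vanishes. Jensen's inequality gives $\ell(e_h+v)\ge\kappa+p\,\ell(v)\ge\kappa+p\kappa\max_i|v_i|$. Therefore
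\begin{equation}\label{sharp}
v\cdot\nabla\phi_h(v)\ge\phi_h(v)-\phi_h(0)\ge c|v|-C\eta\qquad(|v|\le1).
\end{equation}
In particular $\phi_h$ has a global minimizer $w_h^\circ=O(\eta)$.

\subsection{Evaluation of the slow variables}

Write row $h$ of $Q$ as $q_h(e_h+w_h)^T$ with $w_h\perp e_h$. Put
\[
w=\Bigl(\sum_h|w_h|^2\Bigr)^{1/2},\qquad d=\max_{h,j}\ln(q_h/q_j),\qquad\tau=\frac{\sigma^2}{\rho L}\asymp\eta^2 .
\]
Consider a regular state with positive $q_h\asymp1$ and small $w$. Up to errors $O(M(w+\eta))$,
\begin{equation}\label{lead}
\begin{gathered}
P=L\operatorname{diag}(q_h^{-2}),\qquad R=\rho M\operatorname{diag}(q_h^2),\qquad W=\operatorname{diag}(\Omega(q_h)),\\
N=M\kappa\sum_hq_h,\qquad K_{hh}=M\kappa q_h,\qquad K_{hj}=Mq_j\,\partial_j\phi_h(w_h)\quad(j\ne h).
\end{gathered}
\end{equation}
The first line follows from (\ref{ev1}). The values of $N$ and $K_{hh}$ follow from (\ref{ev2}), because $U=\hB+O(\eta)$ and both $\psi(z)$ and $z\psi'(z)$ equal $|z|+O(1)$. For $K_{hj}$, note that $s_h=q_hs_0(1+O(w+\eta))$. Row $h$ of $G$ thus differs from $\psi'((e_h+w_h)^TY/s_0)$ by $O(\sqrt M(w+\eta))$ in norm.

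Substitution in (\ref{Qmap}) and in the definitions of $a,b$ yields
\begin{gather}
w_h^+=w_h-\tau\lambda q_h\nabla\phi_h(w_h)+O(\eta^2(w+\eta)),\label{wmap}\\
\ln q_h^+=\ln q_h+\tau\{\Omega(q_h)/M-\lambda\kappa q_h\}+O(\eta^2(w+\eta)),\label{qmap}\\
a=\tau\kappa\sum_hq_h\Omega(q_h)+O(w+\eta),\qquad
b=\tau M\sum_hq_h^2\{\kappa^2+|\nabla\phi_h(w_h)|^2\}+O(w+\eta).\label{ab}
\end{gather}
Let $\lambda>0$. The main part of (\ref{qmap}), as a function of $\ln q_h$, has derivative in $[0,1-c\eta^2]$. Using this and (\ref{sharp}), one obtains
\begin{align}
(w^+)^2&\le w^2-\lambda\eta^2(cw-C\eta)+C\eta^2(w+\eta)^2,\label{wineq}\\
d^+&\le(1-c\eta^2)d+C\eta^2(w+\eta).\label{dineq}
\end{align}
Finally put $a_*=\tau H\kappa q_*\Omega$ and $b_*=\tau MH\kappa^2q_*^2$. These do not depend on $M$, and
\begin{equation}\label{star}
a_*^2/b_*=\mu,\qquad y=a_*x/b_* .
\end{equation}

\subsection{Proof of theorem \ref{t:rec}}\label{a:trap}

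Fix an interval $\mathcal I=[q_0/2,q_*+\delta_0]$, $\delta_0>0$, on which $\Omega(q)\ge cM$. Put
\[
x_{\min}=\min\{y_{\min}b_*/a_*,\ \sqrt{b_*}-a_*/2\},
\]
which is positive since $\mu<4$. Call a state {\it admissible} if
\[
q_h\in\mathcal I,\qquad w,d\le\delta_1,\qquad x\ge x_{\min},\qquad \|A_\perp\|,\|D-D_0\|\le\eta .
\]
The constants below are uniform in small $\delta_1$. We choose $\delta_1$ small, then $\delta$, and then take $M$ large.

{\it Step 1: bounds on $x$.} For admissible states (\ref{ab}) gives $a_1\le a\le a_2$ and $b\le b_2$, with positive constants. If $x\ge x_{\min}+a_2+1$, then $x^+\ge x_{\min}$ by (\ref{xmap}). Otherwise $N=k+O(1)$, so $q_h=q_*+O(\delta_1+\eta)$ by (\ref{lead}). Then (\ref{ab}) gives
\[
x^+\ge2\sqrt b-a-C\eta\ge2\sqrt{b_*}-a_*-C(\delta_1+\eta)\ge x_{\min}.
\]
If $x\ge4b_2/a_1$, then $x^+\le x-a_1/2$. Otherwise $x^+\le x_{\max}:=4b_2/a_1+b_2/x_{\min}$. So an admissible orbit enters $[x_{\min},x_{\max}]$ within $2k/a_1+1=O(M)$ steps and stays there.

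{\it Step 2: admissibility persists.} Before this entrance, (\ref{wineq}) gives $(w^+)^2\le(1+C\eta^2)w^2+C\eta^3$. Over $O(M)$ steps this yields $w^2\le C(\delta^2+\eta)$. Afterwards $\lambda\ge1/x_{\max}$, and for small $\delta_1$ the inequality becomes
\begin{equation}\label{wdec}
(w^+)^2\le w^2-\eta^2(cw-C\eta).
\end{equation}
So $w\le C(\delta+\sqrt\eta)$ throughout, and (\ref{dineq}) gives the same bound for $d$. By step 1, $N$ stays between $\min(N_0,k-x_{\max})$ and $k$. By (\ref{lead}), each $q_h$ is then within $C(\delta+\sqrt\eta)$ of $[q_0,q_*]$. Theorem \ref{t:step}(a) controls $A_\perp$ and $D-D_0$. By induction the orbit is admissible at all times.

{\it Step 3: reconstruction.} By (\ref{wdec}), $w$ decreases by at least $c\eta^2$ per step until it is $O(\eta)$, and it then remains $O(\eta)$. By (\ref{dineq}), $d=O(\eta)$ after $O(M\ln M)$ further steps. As $N=k+O(1)$, it follows that $Q=q_*I+O(\eta)$. Hence $B=QY+O(\eta)=q_*B_*+O(1)$, which is the error bound in (\ref{rec}).

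{\it Step 4: the gradient term in $b$.} Equation (\ref{wmap}) now reads $w_h^+=w_h-\gamma(\nabla\phi_h+r)$, with $\gamma\asymp\eta^2$ and $r=O(\eta)$. The Hessian is at most $1/\gamma$, so
\[
\phi_h(w_h^+)\le\phi_h(w_h)-\frac\gamma2|\nabla\phi_h|^2+\frac\gamma2|r|^2 .
\]
Put $g=\phi_h(w_h)-\phi_h(w_h^\circ)\ge0$. Convexity gives $g\le C\eta|\nabla\phi_h|$, and therefore
\[
g^+\le g-cg^2+C\eta^4 .
\]
While $g$ exceeds a large multiple of $\eta^2$, its reciprocal grows by at least a constant per step. Thus $g=O(\eta^2)$ after $O(M)$ steps, and this bound persists. The Hessian bound gives $|\nabla\phi_h|^2\le C\eta^{-1}g=O(\eta)$. So $a=a_*+O(\eta)$ and $b=b_*+O(\eta)$. Now (\ref{xmap}) and (\ref{star}) complete the proof.

\subsection{Existence and instability of fixed points}

The scaling $(A,D)\mapsto(A/\theta,D/\theta^2)$ multiplies $Q$, $U$, $s_h$ and $N$ exactly by $\theta>0$. We may therefore use as coordinates $x$ and the scale invariants
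\[
w_h,\qquad \ln(q_h/q_1),\qquad (q_1/q_*)A_\perp,\qquad (q_1/q_*)^2(D-D_0).
\]
Consider the compact convex set on which $x_{\min}\le x\le x_{\max}$, $w\le\delta_2$, $d\le C_1\delta_2$, and the last two invariants have norm at most $\eta/2$. Take $C_1$ large and then $\delta_2$ small. The set consists of admissible states. By step 1, (\ref{dineq}), (\ref{wdec}) and theorem \ref{t:step}(a), it is mapped into itself.

Brouwer's theorem gives a fixed point. By step 3 it has $Q=q_*I+O(\eta)$, so $W=\Omega I+O(M\eta)$. With (\ref{WK}) and (\ref{lead}) one finds
\begin{equation}\label{atfix}
K=(k/H)I+O(M\eta),\qquad \lambda k/H=\Omega+O(M\eta),\qquad\langle W,W\rangle=\mu+O(\eta).
\end{equation}
This gives the stated value of $Z_B=1/(\lambda k)$. Instability for $\mu>2$ follows from theorem \ref{t:step}(b).

For theorem \ref{t:fix}(b), let $M>L$, take any regular fixed point, and put $\Xi=QQ^T$. Then $P=L(\Xi^{-1}+O(\eta))$ and $R=\rho M(\Xi+O(\eta))$. Since $\Xi_{hh}(\Xi^{-1})_{hh}\ge1$,
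\[
\tr W=\tr P+(M-L)\sum_h\Xi_{hh}(\Xi^{-1})_{hh}+O(M\eta)\ge H(M-L)-O(M\eta).
\]
The Cauchy--Schwarz inequality gives
\[
\langle W,W\rangle\ge\sigma^2(\tr W)^2/\tr(PR)\ge\mu_\infty-O(\eta).
\]
If $\mu_\infty>2$, theorem \ref{t:step}(b) yields an eigenvalue outside the unit disc.

\subsection{Stability for $\mu<2$}

At the fixed point just constructed, $S$, $T$, $\Gamma$ and $A^TA$ are scalar matrices up to relative error $O(\eta)$, and $\lambda\asymp1$. Suppose that $\nu$ is an eigenvalue with $|\nu|\ge1$. Theorem \ref{t:step}(b) forces $\nu=1+O(\eta)$.

Write a complex eigenvector as $(\dot A,\dot D)$, with $\dot A=A\xi+F$ and $A^TF=0$. The eigenvalue equation and (\ref{jac}) give
\[
\|F\|+\|\dot D\|\le C(\|\xi\|+\eta\|F\|+\eta^2\|\dot D\|).
\]
So $F$ and $\dot D$ are $O(\|\xi\|)$, and we may normalize $\|\xi\|+|\dot\lambda|=1$. Let $\xi^d$ and $\xi^o$ be the diagonal and off-diagonal parts of $\xi$, and put $\chi=\|\xi^o\|+\eta$.

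{\it Derivatives.} Use (\ref{dU}) with $A^T(V-AU)=DU$, and $\dot S=\xi^TS+S\xi+O(1)$. This gives
\begin{equation}\label{fine}
\dot U=-\xi U+O(\eta),\qquad \dot s_h/s_h=-\xi_{hh}+O(\eta\|\xi\|+\eta^2).
\end{equation}
The diagonal part cancels in the derivative of $z_{hm}$:
\[
\dot z_{hm}=-(\xi^oU)_{hm}/s_h+r_{hm}+O(\eta)z_{hm},\qquad \|r\|=O(1).
\]
Hence $\dot G_{hm}=-\psi''(z_{hm})(\xi^oU)_{hm}/s_h$, up to a matrix of norm $O(1)$. In particular $\dot G=O(\eta^{-2}\chi)$, and likewise $\sum_m|\psi'''(z_{hm})\dot z_{hm}|=O(\eta^{-3}\chi)$. It follows that
\begin{gather*}
\dot B=-\xi B+O(\chi),\qquad \dot\Lambda=-2(\Lambda-\sigma^2I)\xi^d+O(\chi),\qquad \dot S=2S\xi^d+O(M\chi),\\
\dot T=-2T\xi^d+O(M\chi),\qquad \dot D=\dot D^+/\nu=2D\xi^d+O(\chi),\qquad
\dot GB^T=-\mathcal H\xi^o+O(M\chi).
\end{gather*}
Here $\mathcal H$ is the real symmetric operator on off-diagonal matrices given by
\[
(\mathcal H\xi^o)_{hj}=\frac1{s_h}\sum_m\psi''(z_{hm})(\xi^oU)_{hm}U_{jm}\qquad(j\ne h).
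\]
The corresponding sum for $j=h$ is $O(M\chi)$, because $z\psi''$ is bounded.

{\it Spectrum of $\mathcal H$.} Its eigenvalues are $\asymp\eta^{-3}$. The upper bound is immediate. For the lower bound take a real unit vector $v\perp e_h$, and choose $i$ with $|v_i|\ge H^{-1/2}$. Since $U=q_*B_*+O(1)$, on at least half of the columns in ($*$) the matrices $U$ and $q_*B_*$ differ by at most $C\eta$. On these columns $|z_{hm}|\le C$ and $|(v^TU)_m|\ge c$. Thus $s_h^{-1}\sum_m\psi''(z_{hm})(v^TU)_m^2\ge cM/\eta$.

{\it Eigenvalue equation.} From $A^TA^+T=SUB^T$ one obtains the exact identity
\[
A^T(A^+-A)T=DT-S\Lambda+\lambda\sigma^2GB^T .
\]
The derivative of the left side is $(\nu-1)A^TA\,\xi T$. Differentiating the right side and using (\ref{atfix}), one finds
\begin{equation}\label{eig}
(\nu-1)\xi=\frac\tau M\Bigl\{\frac kH\dot\lambda I-\Bigl(\frac{2L}{q_*^2}+\Omega\Bigr)\xi^d-\lambda\mathcal H\xi^o+O(M\chi)\Bigr\}.
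\end{equation}
The braces have norm $O(M+\eta^{-3}\|\xi^o\|)$. So replacing $(A^TA)^{-1}$ and $T^{-1}$ by scalars, as we have done, costs only $O(M\chi)$ inside them.

For $0<\theta<1$ one has $|\nu-1+\theta|\ge\theta$. The eigenvalues of $\tau\lambda\mathcal H/M$ are $\asymp\eta$, so the off-diagonal part of (\ref{eig}) gives $\xi^o=O(\eta\chi)$. Hence $\xi^o=O(\eta^2)$ and $\chi=O(\eta)$. The diagonal part becomes
\begin{equation}\label{eigd}
(\nu-1+\theta_0)\xi_{hh}=\tau\kappa q_*\dot\lambda+O(\eta^3),\qquad 0<\theta_0\asymp\eta^2 .
\end{equation}
Taking differences, $\xi_{hh}-\xi_{jj}=O(\eta)$. On the other hand, (\ref{fine}) and (\ref{atfix}) give
\[
\dot\lambda/\lambda^2=\dot N=-(k/H)\tr\xi+O(\eta^{-1}\|\xi\|+1),
\]
so $\tr\xi=O(\eta\|\xi\|+\eta^2)$. Therefore $\xi=O(\eta)$, and then $\tr\xi=O(\eta^2)$. Summing (\ref{eigd}) over $h$ now yields $\dot\lambda=O(\eta)$. This contradicts the normalization, so all eigenvalues lie in the open unit disc.

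\subsection{The one-dimensional map}\label{a:map}

A cycle of period two satisfies $u_+u_-=\mu/2$ and $u_++u_-=\mu$. It exists exactly for $\mu>2$, and its multiplier is $9-4\mu$.

Let $\mu<2$. Every compact subset of $(0,\infty)$ lies in a compact interval that $f_\mu$ maps into itself. Coppel's theorem \cite{Cop} states that all orbits of a continuous self-map of a compact interval converge if there is no point of period two. The only fixed point is $1$. It is attracting, as $f_\mu'(1)=1-\mu$, so the convergence is uniform on compact sets. A sequence satisfying (\ref{rec}) therefore enters a neighbourhood of $1$ on which $f_\mu$ contracts, and $\limsup|y_t-1|=O(\eta)$. This completes the proof of theorem \ref{t:fix}.

For theorem \ref{t:chaos}, let $Q^\circ$ have rows $(e_h+w_h^\circ)^T$. For starts at $qQ^\circ$ the value of $N$ is proportional to $q$. If $y_0$ lies in a fixed compact subset of $(0,\infty)$, then $q=q_*+O(\eta)$, and initially $w=O(\eta)$ and $d=g=0$. For $\mu<4$ the argument of \ref{a:trap}, with $x_{\max}$ enlarged if necessary, gives (\ref{rec}) from $t=0$.

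{\it Part (a).} For $2<\mu<5/2$ one has $|9-4\mu|<1$. So $f_\mu^2$ contracts a neighbourhood of $u_+$, and (\ref{rec}) gives the claim.

{\it Part (b).} Put $r=\sqrt\mu$ and $\Phi=f_\mu^2$. Then $\Phi(1)=\Phi(\mu)=1$, $\Phi'(1)>1$ and $\Phi'(\mu)<0$, while
\[
\Phi(r)-\mu=\frac{r(r-1)(3r-5)}{2-r}>0 .
\]
Choose $\epsilon_2>0$ small, then $\epsilon_1>0$ smaller, and set
\[
I_0=[1-\epsilon_1,r-\epsilon_2],\qquad I_1=[r+\epsilon_2,\mu+\epsilon_2].
\]
The map $\Phi$ sends the two inner endpoints strictly above $\mu+\epsilon_2$, and the two outer ones strictly below $1-\epsilon_1$. These inequalities survive errors $O(\eta)$.

Each $y_{2t}$ is a continuous function of $y_0$. Suppose it maps a compact interval of starts onto $I_{i_t}$. Then the image of that interval under $y_{2t+2}$ contains $I_0\cup I_1$, so a compact subinterval is mapped onto $I_{i_{t+1}}$. A point common to these nested intervals is the required start.

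{\it Part (c).} Put $\theta=\mu-2\sqrt\mu>0$. Each $y>0$ has two positive preimages. The larger one $g_+(y)$ increases with $y$, the smaller one $g_-(y)$ decreases, and $\sqrt{g_+}-\sqrt{g_-}=\sqrt{y+\theta}$. For the measure $d\pi=d\sqrt y$ this gives
\[
\pi(f_\mu^{-1}\mathcal A)=\int_{\mathcal A}\sqrt{y/(y+\theta)}\,d\pi\qquad(\mathcal A\subset(0,\infty)\text{ Borel}).
\]
Let $\mathcal E$ be the set of points whose orbit stays positive. For $n\ge1$, the preimage of $\mathcal E\cap(0,n]$ contains $\mathcal E\cap[g_-(n),n]$. Hence
\[
\int_{\mathcal E\cap(0,n]}\Bigl(1-\sqrt{y/(y+\theta)}\Bigr)d\pi\le\sqrt{g_-(n)}\longrightarrow0\qquad(n\to\infty),
\]
and $\mathcal E$ is a null set. Only countably many orbits hit $0$, so almost every orbit of $f_\mu$ becomes negative after finitely many steps.

By (\ref{ab}) the start has $a=a_*+O(\eta)$ and $b=b_*+O(\eta)$. By theorem \ref{t:step}(a), the iteration follows these finitely many steps within $O(\eta)$. This proves the claim.

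\subsection{Proof of theorem \ref{t:free}}

The condition $k>k_0$ means $q_f<q_*$. By (\ref{lead}), $Z_B\ge c$ while $Q$ stays in a small fixed neighbourhood of $q_fI$, and there $\lambda=O(\eta^2)$. For $\Xi=QQ^T$, equation (\ref{Qmap}) gives
\[
\Xi^+=\Xi+\frac{2\sigma^2}{\rho M}\Bigl\{I+\frac ML\dg\Xi-\Xi\dg(\Xi^{-1})\Xi\Bigr\}+O(\eta^3).
\]
The braces vanish at the initial value $q_f^2I$. Their derivative there multiplies diagonal elements by $M/L-1<0$ and off-diagonal elements by $-2$. The main part is thus a local contraction in Frobenius norm with factor $1-c\eta^2$, so $\Xi=q_f^2I+O(\eta)$ persists. Since $\Omega(q_f)=0$, one has $W=O(M\eta)$ and $Q^+-Q=O(\eta^3)$. The orbit therefore stays in the neighbourhood for $cM^{3/2}$ steps, which proves the theorem.

\end{document}
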